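\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\bibpunct{(}{)}{;}{a}{}{,}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vbar}{\overline{V}}
\newcommand{\Sidak}{\v{S}id\'ak}
\newcommand{\fSid}{f_{\mathrm{Sid}}}
\newcommand{\fSim}{f_{\mathrm{Sim}}}
\newcommand{\fFis}{f_{\mathrm{Fis}}}

\title{Poisson Domination of Adaptive Filtering Procedures for Replicability Testing with Simultaneous FDP Control}
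\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaFilter gains power in replicability analysis by adjusting only for the features that pass a data-driven filter. Tran (2026) asked whether it can support simultaneous bounds on the false discovery proportion (FDP). We prove that, for independent valid $p$-values, the number of false discoveries is dominated at all thresholds at once by a time-changed Poisson process. The time change measures how likely each base test is to produce a discovery when the other tests are held fixed. The theorem supplies a filter for every continuous monotone replicability statistic and also covers overlapping claims. The known family-wise error guarantees of AdaFilter follow from the first point of the process. We obtain finite-sample FDP bounds for all sets of features, whose Poisson calibration cannot be relaxed, and an oracle inequality whose leading factor is unavoidable for the AdaFilter ranking. In a sparse Gaussian model the bounds attain the optimal sample size, which no monotone bound can do.
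\end{abstract}

\section{Introduction}\label{sec:intro}

A finding seen in several independent studies deserves more trust than a finding seen once, and high-throughput experiments apply this criterion to thousands of features at a time. Analysts seldom report exactly the list that a testing procedure returns. They move the threshold, restrict to a pathway or drop uninteresting genes, and a false discovery rate (FDR) guarantee does not survive these edits. This paper gives guarantees that do, while keeping the power of adaptive filtering.

Write $[m]=\{1,\dots,m\}$. For feature $i\in[m]$ and study $j\in[n]$, let $P_{ij}$ be a $p$-value for a base null hypothesis $H_{ij}$. It is \emph{valid} if $\Pr(P_{ij}\le y)\le y$ for all $y\in[0,1]$ when $H_{ij}$ is true. Fix $u\in\{2,\dots,n\}$ and put
\[
k:=n-u+1 .
\]
The partial conjunction (PC) null $H_i^{u/n}$ of \citet{BH08} says that fewer than $u$ of $H_{i1},\dots,H_{in}$ are false. Let $\cH_0\subseteq[m]$ index the true PC nulls, and let $m_1=m-|\cH_0|$. The false discovery proportion (FDP) of a nonempty set $\cR$ is $|\cR\cap\cH_0|/|\cR|$. A \emph{simultaneous bound} at level $\alpha\in(0,1)$ is a function $\Vbar$ of $\cR$ and the base $p$-values such that
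\begin{equation}\label{eq:simul}
\Pr\bigl(|\cR\cap\cH_0|\le\Vbar(\cR)\text{ for all }\cR\subseteq[m]\bigr)\ge1-\alpha
\end{equation}
whenever the base $p$-values are mutually independent and valid. Reporting any set with $\Vbar(\cR)=0$ controls the family-wise error rate (FWER). Reporting any set with $\Vbar(\cR)\le\gamma|\cR|$ controls the false discovery exceedance (FDX), the probability that the FDP exceeds $\gamma$.

Simultaneous bounds were developed by \citet{GW06}, \citet{GS11}, \citet{BNR20} and \citet{KR20}, and were extended to known heterogeneous null distributions by \citet{Perier26}. They can be applied to PC $p$-values. However, a PC $p$-value is calibrated for a feature with $u-1$ overwhelming signals, and it is far too large for a feature with none.

The AdaFilter procedures of \citet{Wang22} avoid this loss by counting only the features that have at least $u-1$ small $p$-values. They control the FWER in finite samples, and the FDR asymptotically or up to a factor of order $\log m$. \citet{Tran26} sharpened the FWER procedures with \Sidak\ corrections. \citet{Tran25} obtained asymptotic generalised FWER and FDX control, and \citet{LiuLin26} obtained asymptotic FDR control with a less conservative estimate of the number of false discoveries. Other finite-sample FWER or FDR methods screen across studies \citep{BogHel18,TranLeung25}, use mirror statistics \citep{Deng24}, or condition on a small Fisher PC $p$-value under further assumptions on the null distributions \citep{Dickhaus26}. Each of these guarantees concerns one rejection set.

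Two questions about AdaFilter remain. The first, posed by \citet[Section~7]{Tran26}, is whether simultaneous FDP bounds can be made valid after adaptive filtering. The second is whether the filter is tied to ranking features by their $u$th smallest $p$-value, which ignores the evidence in the larger ones. We answer both with one theorem. Our contributions are the following.

\begin{itemize}
\item We attach a \emph{pivotal mass} to every continuous monotone statistic. We prove that the whole process of false discoveries is dominated by a unit-rate Poisson process run on this mass. For the \Sidak\ statistic the mass reproduces the AdaFilter count exactly. The conditional validity property used in earlier work is too weak to give this result (Section~\ref{sec:poisson}).

\item We derive a finite-sample simultaneous bound, AdaFilter-Pois. With the \Sidak\ statistic, its critical values are valid for all $m$ if and only if they are valid for a Poisson process. Constant critical values recover the strongest procedure of \citet{Tran26} (Section~\ref{sec:fdp}).

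\item For unbiased base tests, the expected bound is at most about $n$ times the expected number of false discoveries, plus explicit remainder terms. For the \Sidak\ statistic the factor is $u$, and no valid bound can avoid it. In a sparse Gaussian model, a filtered Fisher statistic attains the optimal sample size, whereas every monotone bound needs at least $n/k$ times as much data (Section~\ref{sec:power}).
\end{itemize}

Several ingredients come from elsewhere. Pivotal coordinates are a standard tool in percolation \citep{Russo81}, and estimating false discoveries by conditioning on the other tests appears in \citet{Luo24}. Revealing data from the least significant end follows \citet{STS04} and \citet{LF18}. Adaptively explored regions of a Poisson process were studied by \citet{Zuyev99}, and \citet{BS25} use Poisson comparisons for heterogeneous $p$-values. The new step is an exploration whose unexplored volume is bounded by an observable quantity at every threshold.

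Section~\ref{sec:adafilter} recalls AdaFilter, Sections~\ref{sec:poisson}--\ref{sec:power} state the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendices.

\section{The AdaFilter Framework}\label{sec:adafilter}

Let $P_{i(1)}\le\dots\le P_{i(n)}$ be the ordered entries of $P_i=(P_{i1},\dots,P_{in})$. The \Sidak\ PC $p$-value and filtering statistic of \citet{Tran26} are
\[
\tilde S_i=1-(1-P_{i(u)})^k,\qquad \tilde F_i=1-(1-P_{i(u-1)})^k .
\]
For $t\in[0,1]$, define
\[
\tau(t)=-\log(1-t),\qquad b_t=1-(1-t)^{1/k},\qquad N(t)=\sum_{i\in[m]}\one\{\tilde F_i\le t\}.
\]
Thus $k\tau(b_t)=\tau(t)$, and $N(t)$ counts the features with at least $u-1$ base $p$-values at or below $b_t$.

\begin{definition}[AdaFilter-Sid and AdaFilter-SeqSid]\label{def:sid}
AdaFilter-Sid rejects $H_i^{u/n}$ if $\tau(\tilde S_i)N(\tilde S_i)<\tau(\alpha)$. AdaFilter-SeqSid takes the features in the order $\tilde S_{(1)}\le\dots\le\tilde S_{(m)}$ and rejects them until it reaches the first rank $s$ that violates
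\begin{equation}\label{eq:seqsid}
\tau(\tilde S_{(s)})\{N(\tilde S_{(s)})-s+1\}<\tau(\alpha).
\end{equation}
\end{definition}

These are equivalent forms of Definitions~4.1 and~4.2 of \citet{Tran26}. There, $i$ is rejected if some $t\in(\tilde S_i,\alpha]$ satisfies $1-(1-t)^{N'}\le\alpha$, where $N'$ counts the unrejected features whose filtering statistic is below $t$. Taking logarithms and letting $t\downarrow\tilde S_i$ gives the strict inequalities above. Rejecting in batches or one at a time gives the same final set, because a rejection can only lower later counts.

Both procedures control the FWER under independence and reject at least as much as their Bonferroni predecessors. The proof rests on \emph{conditional validity}: for $i\in\cH_0$,
\begin{equation}\label{eq:cv}
\Pr(\tilde S_i<t)\le t\Pr(\tilde F_i<t)\qquad\text{for all }t\in[0,1].
\end{equation}
It conditions on the set of features that pass the filter at the final threshold. A simultaneous bound has to handle all thresholds jointly, and each of them has its own filtered set.

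\section{Pivotal Mass and Poisson Domination}\label{sec:poisson}

We first set aside the division into features and studies. Let $B$ be a finite set of tests with $p$-values $P=(P_\ell)_{\ell\in B}$, and let $B_0\subseteq B$ index the true nulls. We use the following condition, which holds in particular for mutually independent valid $p$-values.
\begin{enumerate}[label=\textup{(A)}]
\item The null $p$-values are valid and mutually independent, and they are jointly independent of the non-null $p$-values.
\end{enumerate}
Inequalities between vectors are coordinatewise, and $w^{\ell\to y}$ denotes $w$ with its $\ell$th entry replaced by $y$. The supremum of an empty set is $0$.

\begin{definition}[Pivotal mass]\label{def:mass}
Let $f:[0,1]^B\to[0,1]$ be continuous and nondecreasing, and let $t\in[0,1)$. The \emph{cutoff} of test $\ell$ at $w$ is
\[
c_\ell(t,w)=\sup\{y\in[0,1]:f(w^{\ell\to y})\le t\}.
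\]
The \emph{pivotal mass} of $f$ at $p$ is
\[
\lambda_f(t,p)=\sup\Bigl\{\sum_{\ell\in B}\tau(c_\ell(t,w)):w\in[0,1]^B,\ w\ge p,\ f(w)>t\Bigr\}.
\]
\end{definition}

Think of $f(p)\le t$ as a discovery. The cutoff is the probability of a discovery when test $\ell$ is redrawn uniformly and the others are held fixed. If $f(p)>t$, the supremum is attained at $w=p$, so
\begin{equation}\label{eq:loo}
\lambda_f(t,p)=\sum_{\ell\in B}\tau(c_\ell(t,p)).
\end{equation}
If $f(p)\le t$, the mass is the supremum of this sum over all ways of undoing the discovery by weakening the evidence. In neither case does it depend on which nulls are true.

Throughout, $\Pi$ is the counting function of a unit-rate Poisson process on $(0,\infty)$, with points $\Gamma_1<\Gamma_2<\cdots$ and $\Pi(\infty)=\infty$.

\begin{theorem}[Poisson domination]\label{thm:main}
Assume \textup{(A)}. Let $f:[0,1]^B\to[0,1]$ be continuous and nondecreasing, with $f(p)=1$ whenever $p_\ell=1$ for all $\ell\in B_0$. For $t\in[0,1)$, let $D(t)$ be the smallest number of null entries of $P$ that must be replaced by $1$ to make $f$ exceed $t$. Then $P$ and $\Pi$ can be constructed on one probability space so that, almost surely,
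\[
D(t)\le\Pi\bigl(\lambda_f(t,P)\bigr)\qquad\text{for all }t\in[0,1).
\]
\end{theorem}

The proof represents each null $p$-value by the lowest point of its own Poisson process. We uncover these processes from the top, always at the place where a new point would lower $f$ the least. When every remaining move risks a discovery at level $t$, the covered region has length at most $\lambda_f(t,P)$ and still contains at least $D(t)$ points. Read in reverse order, the uncovered pieces form a single Poisson process that serves for all $t$.

We now return to replicability.

\begin{definition}[Replicability statistic]
A \emph{replicability statistic} is a continuous nondecreasing function $f:[0,1]^n\to[0,1]$ that equals $1$ whenever at least $k$ of its arguments equal $1$. Given such an $f$, put
\begin{gather*}
T_i=f(P_i),\qquad \lambda_i(t)=\lambda_f(t,P_i),\\
\cR(t)=\{i:T_i\le t\},\qquad V(t)=|\cR(t)\cap\cH_0|.
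\end{gather*}
\end{definition}

The statistic need not be symmetric, and $T_i$ need not be a valid $p$-value. Three examples are
\begin{gather*}
\fSid(p)=1-(1-p_{(u)})^k,\qquad
\fSim(p)=\min_{j\in[k]}\frac{k\,p_{(u-1+j)}}{j},\\
\fFis(p)=\prod_{j=u}^n\min\Bigl(\frac{p_{(j)}}{d},1\Bigr),\qquad d\in(0,1).
\end{gather*}
The second is the Simes PC $p$-value. The third is Fisher's PC statistic with the soft truncation of \citet{Zhang20}.

\begin{lemma}[Examples of pivotal mass]\label{lem:examples}
For $f=\fSid$ we have $\lambda_i(t)=\tau(t)\one\{\tilde F_i\le t\}$. Moreover, $\lambda_{\fSim}(t,p)\le n\tau(t)$ and $\lambda_{\fFis}(t,p)\le n\tau(d)$ for all $p$.
\end{lemma}

The AdaFilter count is therefore the pivotal mass of one particular statistic, divided by $\tau(t)$. For other statistics, \eqref{eq:loo} acts as a graded filter. It gives weight zero to every feature that no single study could turn into a discovery.

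\begin{corollary}[Domination of the false discovery process]\label{cor:pc}
Suppose that the base $p$-values satisfy \textup{(A)}. For every replicability statistic there is a coupling under which, almost surely,
\begin{equation}\label{eq:pc}
V(t)\le\Pi\Bigl(\sum_{i\in\cH_0}\lambda_i(t)\Bigr)\qquad\text{for all }t\in[0,1).
\end{equation}
In particular, for $f=\fSid$,
\begin{equation}\label{eq:sid}
V(t)\le\Pi\bigl(\tau(t)N(t)\bigr)\qquad\text{for all }t\in[0,1).
\end{equation}
\end{corollary}

By \eqref{eq:sid}, AdaFilter-Sid can err only if $\Gamma_1<\tau(\alpha)$, which has probability $\alpha$. Its FWER guarantee thus uses only the first point of $\Pi$. One might hope to derive all of \eqref{eq:sid} from conditional validity, but this is impossible.

\begin{lemma}[Conditional validity is not sufficient]\label{lem:counter}
There are two independent pairs $(\tilde F_i,\tilde S_i)$ of $[0,1]$-valued random variables, each satisfying $\tilde F_i\le\tilde S_i$ and \eqref{eq:cv}, for which no coupling satisfies \eqref{eq:sid} with $V(t)=\sum_{i=1}^2\one\{\tilde S_i\le t\}$.
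\end{lemma}

Theorem~\ref{thm:main} also applies when different claims share tests, as paths in a network share edges. Let $\cK$ be any family of nonempty subsets of $B$, and read $K\in\cK$ as the claim that every null hypothesis in $K$ is false. Let $N_{\cK}(b)$ be the number of tests $\ell$ that belong to some $K\in\cK$ whose other members all have $p$-values at most $b$.

\begin{corollary}[Overlapping claims]\label{cor:overlap}
Assume \textup{(A)}.
\begin{enumerate}
\item Assert $K\in\cK$ whenever $b=\max_{\ell\in K}P_\ell$ satisfies $1-(1-b)^{N_{\cK}(b)}<\alpha$. With probability at least $1-\alpha$, every asserted claim is correct.
\item In the replicability setting, with probability at least $1-\alpha$, $H_{ij}$ is false for all $i$, $j$ and $t$ such that $\tilde S_i\le t$, $P_{ij}\le b_t$ and $\tau(t)N(t)<\tau(\alpha)$.
\end{enumerate}
\end{corollary}

Part (ii) shows that AdaFilter-Sid can name the studies in which each of its discoveries replicates, with no further correction.

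\section{Simultaneous FDP Control Under the AdaFilter Framework}\label{sec:fdp}

Call a sequence $0=x_0\le x_1\le x_2\le\cdots$ \emph{critical} at level $\alpha$ if
\[
\Pr(\Gamma_j\ge x_j\text{ for all }j\ge1)\ge1-\alpha .
\]
The constant choice $x_j=\tau(\alpha)$, $j\ge1$, is critical. So is the Simes-type choice $x_j=j\alpha$, by the maximal inequality for the mean-one reverse martingale $\Pi(x)/x$. For any $\kappa>0$, Ville's inequality for the martingale $\exp\{\kappa\Pi(x)-(e^\kappa-1)x\}$ shows that
\begin{equation}\label{eq:linear}
x_j=\frac{\max\{\kappa j-\log(1/\alpha),0\}}{e^\kappa-1}
\end{equation}
is critical. Linear boundaries of this kind are used by \citet{KR20}.

Fix a replicability statistic $f$ and a nondecreasing function $\eta$ with $\lambda_f(t,p)\le\eta(t)$ for all $t$ and $p$. Following Lemma~\ref{lem:examples}, we take $\eta(t)=\tau(t)$ for $\fSid$, $\eta(t)=n\tau(t)$ for $\fSim$ and $\eta(t)=n\tau(d)$ for $\fFis$.

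\begin{definition}[AdaFilter-Pois]\label{def:pois}
Order the features so that $T_{(1)}\le\dots\le T_{(m)}$, breaking ties by index, and let $\cR_s$ contain the first $s$ of them. Set $v_0=0$. For $s=1,\dots,m$, put $j=v_{s-1}+1$ and
\begin{equation}\label{eq:recursion}
v_s=\begin{cases}
j-1,&\text{if }T_{(s)}<1\text{ and }\displaystyle\sum_{i\notin\cR_s}\lambda_i(T_{(s)})+j\,\eta(T_{(s)})<x_j,\\[1ex]
j,&\text{otherwise.}
\end{cases}
\end{equation}
AdaFilter-Pois outputs
\[
\Vbar(\cR)=\min_{0\le s\le m}\bigl\{v_s+|\cR\setminus\cR_s|\bigr\},\qquad\cR\subseteq[m].
\]
\end{definition}

The recursion checks whether the feature of rank $s$ could be the $j$th false discovery. The final minimum is the usual interpolation from nested sets \citep{BNR20}. For $\fSid$ the inequality in \eqref{eq:recursion} reads
\begin{equation}\label{eq:recsid}
\tau(\tilde S_{(s)})\{N(\tilde S_{(s)})-s+j\}<x_j,
\end{equation}
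so all the $v_s$ are found by sorting the two AdaFilter statistics and making one pass.

\begin{theorem}[Simultaneous FDP control and sharpness]\label{thm:fdp}
AdaFilter-Pois has the following properties.
\begin{enumerate}
\item If the base $p$-values satisfy \textup{(A)} and $(x_j)$ is critical, then \eqref{eq:simul} holds for every replicability statistic.
\item If $(x_j)$ is not critical and $f=\fSid$, then, for every $(u,n)$ and all large $m$, \eqref{eq:simul} fails for some mutually independent valid base $p$-values.
\item If $f=\fSid$ and $x_j=\tau(\alpha)$ for $j\ge1$, the largest set with $\Vbar(\cR)=0$ is the rejection set of AdaFilter-SeqSid.
\item For all $t\in[0,1)$, we have $\Vbar(\cR(t))\le\sup\{j:x_j\le\Lambda(t)\}$, where
\[
\Lambda(t)=\sum_{i\notin\cR(t)}\lambda_i(t)+\eta(t)|\cR(t)|.
\]
\end{enumerate}
\end{theorem}

Simultaneity costs little here. With $f=\fSid$ and $x_j=j\alpha$, the largest set declared free of errors is that of AdaFilter-SeqSid at level $1-e^{-\alpha}$. Lowering the FWER level from $0.05$ to about $0.0488$ therefore buys $95\%$ bounds for all $2^m$ sets.

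For long lists, \eqref{eq:linear} is preferable. When $f=\fSid$ we have $\Lambda(t)=\tau(t)N(t)$, and part (iv) with $\alpha=0.05$ and $\kappa=1/2$ gives
\[
\Vbar(\cR(t))\le1.3\,\tau(t)N(t)+6\qquad\text{for all }t.
\]
For small $t$, $\tau(t)N(t)$ is essentially the point estimate of $V(t)$ used by \citet{Wang22}. The multiplier tends to $1$ as $\kappa\to0$, at the price of a larger additive constant.

\section{Power and Optimality}\label{sec:power}

\subsection{Comparison with the true number of false discoveries}

Call the base $p$-values \emph{unbiased} if $\Pr(P_{ij}\le y)\ge y$ for all $i$, $j$ and $y\in[0,1]$. Together with validity, this makes the null $p$-values uniform. For a replicability statistic $f$, let
\[
\nu=\max_{t,\,p}\bigl|\{j\in[n]:f(p)\le t<f(p^{j\to1})\}\bigr|
\]
be the largest number of studies that can each be indispensable to a discovery. Always $\nu\le n$. For $\fSid$ we have $\nu=u$, since study $j$ is indispensable exactly when $p_j$ is one of precisely $u$ entries at or below $b_t$.

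\begin{theorem}[Oracle inequality]\label{thm:oracle}
\leavevmode
\begin{enumerate}
\item Suppose that the base $p$-values are mutually independent, valid and unbiased. For every replicability statistic and every $t\in[0,1)$ with $\eta(t)<\infty$, AdaFilter-Pois with \eqref{eq:linear} satisfies
\[
\E\Vbar(\cR(t))\le\frac{e^\kappa-1}{\kappa}\Bigl[\{\nu+\eta(t)\}\,\E V(t)+\eta(t)\,m_1\Bigr]+\frac{\log(1/\alpha)}{\kappa}.
\]
\item Let $f=\fSid$ and $\varepsilon>0$. For all sufficiently small $t>0$ there is a mixture of finitely many feature types, each satisfying the assumptions of \textup{(i)}, with the following property. If the features are drawn independently from it and $m\to\infty$, then $\Pr(m_1\le uV(t))\to1$, and every sequence of simultaneous bounds at level $\alpha$ satisfies
\[
\liminf_{m\to\infty}\Pr\bigl(\Vbar(\cR(t))\ge(u-\varepsilon)V(t)\bigr)\ge1-\alpha .
\]
\end{enumerate}
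\end{theorem}

In the model of part (ii), the right side of (i) divided by $\E V(t)$ tends to $u$ as first $m\to\infty$ and then $t,\kappa\to0$. The two parts therefore match. The lower bound uses the requirement that coverage hold for conservative null $p$-values as well. It does not apply to methods that assume exactly uniform nulls, such as that of \citet{LiuLin26}.

\subsection{Sample size in a sparse Gaussian model}

We use the calibration of \citet{DJ04}. Fix $(u,n)$, $\beta\in(0,1)$ and $r>0$. Each feature is independently a signal with probability $m^{-\beta}$. Given these labels, the statistics $Z_{ij}$ are independent and normal with unit variance, and $P_{ij}=\Phi(-Z_{ij})$. Their mean is $\mu=\sqrt{2r\log m}$ in all $n$ studies for a signal, and $0$ otherwise. Thus $r$ is proportional to the sample size per study. For a single study, the boundary for selecting the signals is $r=\beta$ \citep{AC17}.

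Fix any $\gamma,\rho\in(0,1)$. A bound certifies a list of substantial size on the event
\[
\cE_m=\bigl\{\text{some }\cR\subseteq[m]\text{ has }|\cR|\ge\rho m^{1-\beta}\text{ and }\Vbar(\cR)\le\gamma|\cR|\bigr\}.
\]
Call $\Vbar$ \emph{monotone} if lowering a base $p$-value never increases $\Vbar(\cR)$ for any $\cR$. Closed testing with monotone local tests, applied to Bonferroni, Simes or Fisher PC $p$-values, is monotone.

\begin{theorem}[Optimal sample size]\label{thm:gauss}
The following hold as $m\to\infty$.
\begin{enumerate}
\item AdaFilter-Pois with \eqref{eq:linear} has $\Pr(\cE_m)\to1$ if $f=\fFis$, $d=1/\log m$ and $r>\beta/n$. The same holds if $f=\fSid$ and $r>\beta/u$.
\item If $r<\beta/n$, every simultaneous bound at level $\alpha$ has $\limsup\Pr(\cE_m)\le\alpha$.
\item If $r<\beta/k$, every monotone simultaneous bound at level $\alpha$ has $\limsup\Pr(\cE_m)\le\alpha$.
\item If $r<\beta/u$, then, with probability tending to one, every list $\{i:P_{i(u)}\le b\}$ of size at least $\rho m^{1-\beta}$ has FDP greater than $\gamma$.
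\end{enumerate}
\end{theorem}

The filtered Fisher statistic thus attains the optimal boundary $\beta/n$ for every $u$, without knowledge of $\beta$ or $r$. When $u<n$, part (iv) shows that no procedure which thresholds the AdaFilter ranking can reach this boundary. \citet{Wang22} attributed the power of AdaFilter to its lack of monotonicity, and part (iii) puts a price on monotonicity. For $u=n$, that price is an $n$-fold increase in sample size.

\section{Discussion}\label{sec:discussion}

Adaptive filtering works because a test needs to be counted only to the extent that it could produce a discovery, given the others. Theorem~\ref{thm:main} makes this precise for general monotone rules and for all thresholds at once. Other extensions follow by a union bound. With \eqref{eq:linear}, covering both one-sided alternatives and all levels $u=2,\dots,n$ adds only $\kappa^{-1}\log\{2(n-1)\}$ to the additive constant.

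There are three limitations. First, the proof needs independent null $p$-values, although the non-null ones may depend on each other arbitrarily. Second, the bound is useful only when $\eta$ is small, which is why Fisher's statistic is truncated. Third, we do not claim that AdaFilter-Pois is admissible. Corollary~\ref{cor:pc} gives a test of every intersection of PC nulls, and Definition~\ref{def:pois} is a shortcut for the resulting closed testing procedure. We do not know whether the full closure can be computed in polynomial time.

\appendix

\section{Technical Lemmas}

\begin{lemma}[Properties of cutoffs]\label{lem:cutoff}
Let $f$ be as in Definition~\ref{def:mass}.
\begin{enumerate}
\item The cutoff $c_\ell(t,w)$ does not depend on $w_\ell$, is nonincreasing in $w$ and is nondecreasing in $t$. In particular, \eqref{eq:loo} holds when $f(p)>t$.
\item If $c_\ell(t,w)>0$, then $f(w^{\ell\to y})\le t$ if and only if $y\le c_\ell(t,w)$.
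\item The function $\lambda_f$ is Borel measurable.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity and monotonicity, $\{y:f(w^{\ell\to y})\le t\}$ is empty or is a closed interval with left end $0$. It does not involve $w_\ell$, shrinks as $w$ increases and grows with $t$. This proves (i) and (ii).

Continuity of $f$ also makes $c_\ell$ upper semicontinuous in $(t,w)$. For each integer $a\ge1$, the supremum of $\sum_\ell\tau(c_\ell(t,w))$ over the compact set $\{w\ge p:f(w)\ge t+1/a\}$ is therefore upper semicontinuous in $(t,p)$. The function $\lambda_f$ is the supremum of these functions over $a$, which proves (iii).
\end{proof}

The next lemma is a standard form of the theorem of \citet{Strassen65}; see also \citet{KKO77}.

\begin{lemma}[Strassen]\label{lem:strassen}
Let $X$ and $Y$ be random vectors in $[0,\infty]^M$. If $\E\varphi(X)\le\E\varphi(Y)$ for every continuous nondecreasing $\varphi:[0,\infty]^M\to[0,1]$, then there is a coupling with $X\le Y$ almost surely.
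\end{lemma}

\begin{lemma}[Weak signals cannot be located]\label{lem:locate}
Suppose that the features are independent and that each is a signal with probability $m^{-\beta}$. Given the labels, let the $Z_{ij}$ be independent and normal with unit variance. Suppose that in $q$ of the studies the mean is $\mu=\sqrt{2r\log m}$ for signals and $0$ otherwise, and that in the other studies it is $\mu$ for all features. If $qr<\beta$ and $C$ is fixed, every data-dependent set $\hat\cR$ with $|\hat\cR|\le Cm^{1-\beta}$ contains $o_P(m^{1-\beta})$ signals.
\end{lemma}

\begin{proof}
Let $L_i$ be the likelihood ratio of feature $i$, and choose $\zeta\in(qr,\beta)$. For a signal, $\log L_i$ is normal with mean $qr\log m$ and variance $2qr\log m$. The expected number of signals with $L_i>m^\zeta$ is therefore $o(m^{1-\beta})$. Given the data, a feature with $L_i\le m^\zeta$ is a signal with probability at most $m^{\zeta-\beta}/(1-m^{-\beta})=o(1)$. So the expected number of such signals in $\hat\cR$ is also $o(m^{1-\beta})$. Markov's inequality completes the proof.
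\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $M=|B_0|$, so that $D(t)\le M$. We may assume $M\ge1$. For $j\in[M]$, define
\[
A_j=\inf\{\lambda_f(t,P):t\in[0,1),\ D(t)\ge j\},\qquad\inf\varnothing=\infty .
\]
By Lemma~\ref{lem:cutoff}(iii), $\{A_j<x\}$ is the projection of a Borel set, so $A_j$ is measurable for the completed law of $P$. We shall show that $A=(A_1,\dots,A_M)$ is stochastically larger than $\Gamma=(\Gamma_1,\dots,\Gamma_M)$.

\emph{Step 1: Poisson representation.}
Let $(\Xi_\ell)_{\ell\in B_0}$ be independent unit-rate Poisson point processes on $(0,\infty)$, independent of the non-null $p$-values. Let $g_\ell(y)$ be the quantile function of $P_\ell$ evaluated at $1-e^{-y}$. Then $g_\ell$ is nondecreasing, and validity gives
\begin{equation}\label{eq:g}
g_\ell(y)\ge1-e^{-y}.
\end{equation}
Since $\min\Xi_\ell$ is standard exponential, condition (A) allows us to take $P_\ell=g_\ell(\min\Xi_\ell)$ for all $\ell\in B_0$.

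\emph{Step 2: exploration.}
Fix $\delta>0$ and an integer $L\ge1$. For each $\ell\in B_0$, divide $(0,L\delta]$ into the cells $((h-1)\delta,h\delta]$, $h\in[L]$. Opening a cell reveals the points of $\Xi_\ell$ in it. The cells of each test are opened from the top down, and $h_\ell$ denotes the number still unopened.

We maintain a vector $w\in[0,1]^B$. For $\ell\notin B_0$, $w_\ell=P_\ell$. For $\ell\in B_0$, $w_\ell=g_\ell(y)$ if $y$ is the lowest point of $\Xi_\ell$ revealed so far, and $w_\ell=1$ if none has been revealed. At all times $w\ge P$.

At each step, give every $\ell\in B_0$ with $h_\ell\ge1$ the score
\[
z_\ell=f\bigl(w^{\ell\to\,1-\exp\{-(h_\ell-1)\delta\}}\bigr).
\]
Open the top unopened cell of a test with the largest score, breaking ties in a fixed order. This rule does not involve $t$, and it ends after exactly $ML$ steps.

Let $K_a$ be the number of points revealed at step $a$. The cell chosen at that step is determined by the non-null $p$-values and the cells already opened. By induction, given this information, the unopened cells carry independent unit-rate Poisson processes. Hence $K_1,\dots,K_{ML}$ are independent Poisson variables with mean $\delta$.

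\emph{Step 3: a pathwise bound.}
Work on the event $\Omega_L=\{\min\Xi_\ell\le L\delta\text{ for all }\ell\in B_0\}$, and take any $t\in[0,1)$. Let $\sigma\in\{0,\dots,ML\}$ be the smallest number of completed steps after which no score exceeds $t$. It exists because no scores remain after step $ML$. Let $w$ and $(h_\ell)$ be the state after $\sigma$ steps.

We first show that $f(w)>t$. Initially $f(w)=1$, by the assumption on $f$. At each of the first $\sigma$ steps, the chosen test $\ell$ has $z_\ell>t$. If the opened cell is empty, $w$ does not change. Otherwise $w_\ell$ becomes $g_\ell(y)$ for some $y$ above the lower end of that cell. By \eqref{eq:g} and monotonicity, the new value of $f(w)$ is then at least $z_\ell>t$.

Next we bound the unopened length. If $h_\ell\ge1$, then $z_\ell\le t$, and so $(h_\ell-1)\delta\le\tau(c_\ell(t,w))$. This inequality is trivial if $h_\ell=0$. Since $w\ge P$ and $f(w)>t$, summing over $\ell\in B_0$ and using Definition~\ref{def:mass} gives
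\begin{equation}\label{eq:length}
(ML-\sigma)\delta=\sum_{\ell\in B_0}h_\ell\delta\le\lambda_f(t,P)+M\delta .
\end{equation}

Finally, let $J$ be the set of $\ell\in B_0$ for which $\Xi_\ell$ has a point in an unopened cell. On $\Omega_L$, the lowest point of every other process has been revealed, so $w_\ell=P_\ell$ for all $\ell\notin J$. Replacing $P_\ell$ by $1$ for $\ell\in J$ therefore gives a vector that is at least $w$, and $f$ exceeds $t$ there. Hence
\begin{equation}\label{eq:points}
D(t)\le|J|\le K_{\sigma+1}+\dots+K_{ML}.
\end{equation}

\emph{Step 4: time reversal.}
Put $K'_a=K_{ML+1-a}$ for $a\le ML$, and extend this sequence by further independent Poisson variables with mean $\delta$. Because $ML$ is deterministic, the $K'_a$ are independent and identically distributed. Define
\[
G_j=\delta\min\{a:K'_1+\dots+K'_a\ge j\}.
\]
Then $(G_j)_{j\in[M]}$ has the law of $(\delta\lceil\Gamma_j/\delta\rceil)_{j\in[M]}$.

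On $\Omega_L$, if $D(t)\ge j$, then \eqref{eq:points} and \eqref{eq:length} give
\[
G_j\le(ML-\sigma)\delta\le\lambda_f(t,P)+M\delta .
\]
This holds for every $t$, so $A_j\ge G_j-M\delta$ for all $j\in[M]$ on $\Omega_L$. Also $\Pr(\Omega_L)\ge1-Me^{-L\delta}$. For every continuous nondecreasing $\varphi:[0,\infty]^M\to[0,1]$, we conclude that
\[
\E\varphi(A)\ge\E\varphi\bigl((\Gamma_1-M\delta)_+,\dots,(\Gamma_M-M\delta)_+\bigr)-Me^{-L\delta}.
\]
The left side does not depend on $L$ or $\delta$. Letting $L\to\infty$ and then $\delta\to0$ gives $\E\varphi(A)\ge\E\varphi(\Gamma)$.

Lemma~\ref{lem:strassen} now provides a coupling with $\Gamma\le A$. Given $P$, draw $\Gamma$ from its conditional law given $A$ under this coupling, and complete it to a Poisson process with independent exponential gaps. If $D(t)=j\ge1$, then $\lambda_f(t,P)\ge A_j\ge\Gamma_j$, which means that $\Pi(\lambda_f(t,P))\ge j$.
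\end{proof}

\section{Proofs of the Other Results in Section~\ref{sec:poisson}}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
We have $\fSid(w)>t$ if and only if at most $u-1$ entries of $w$ are at or below $b_t$. If there are fewer than $u-1$ such entries, all cutoffs are $0$. If there are exactly $u-1$, their cutoffs are $0$ and each of the other $k$ entries has cutoff $b_t$. The sum in Definition~\ref{def:mass} is then $k\tau(b_t)=\tau(t)$. A vector $w\ge P_i$ of the second kind exists if and only if $P_{i(u-1)}\le b_t$, that is, $\tilde F_i\le t$.

Whether $\fSim\le t$ is unaffected when an entry above $t$ is replaced by $1$. The value of $\fFis$ is unaffected when an entry above $d$ is replaced by $1$. In either case, a cutoff above the stated level would give $f(w)\le f(w^{j\to1})\le t$. So when $f(w)>t$, all $n$ cutoffs are at most $t$ for $\fSim$ and at most $d$ for $\fFis$.
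\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pc}]
We may assume $\cH_0\neq\varnothing$. Apply Theorem~\ref{thm:main} with $B=\cH_0\times[n]$ and $f^*(p)=\min_{i\in\cH_0}f(p_i)$, where $p_i$ is row $i$ of $p$. Each row contains at least $k$ true nulls, so $f^*=1$ when all null entries equal $1$.

We have $f^*(w)>t$ if and only if $f(w_i)>t$ for every $i\in\cH_0$. In that case the cutoff of test $(i,j)$ for $f^*$ equals $c_j(t,w_i)$. The supremum in Definition~\ref{def:mass} therefore separates over rows, and $\lambda_{f^*}(t,P)=\sum_{i\in\cH_0}\lambda_i(t)$. Making $f^*$ exceed $t$ requires a change in every row with $T_i\le t$, so $D(t)\ge V(t)$. This proves \eqref{eq:pc}, and \eqref{eq:sid} follows from Lemma~\ref{lem:examples}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
Fix $t_0\in(0,1)$ and $\varepsilon\in(0,1-t_0)$, and let $U_1,U_2$ be independent and uniform on $(0,1)$. Put $\tilde F_i=t_0+\varepsilon U_i$. Put $\tilde S_i=t_0+\varepsilon U_i/t_0$ if $U_i\le t_0$, and $\tilde S_i=1$ otherwise. Then $\tilde F_i\le\tilde S_i$ and $\Pr(\tilde S_i<t)=t_0\Pr(\tilde F_i<t)$ for all $t\in[0,1]$. Both sides vanish for $t\le t_0$, so \eqref{eq:cv} holds.

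Suppose that \eqref{eq:sid} holds, and let $a=\tau(t_0+\varepsilon)$. If $U_{(1)}<t_0U_{(2)}$, then $V(t)=N(t)=1$ at $t=\min_i\tilde S_i\le t_0+\varepsilon$, so $\Gamma_1\le a$. If $U_{(2)}\le t_0$, then $V(t)=N(t)=2$ at $t=t_0+\varepsilon$, so $\Gamma_2\le2a$. The ratio $U_{(1)}/U_{(2)}$ is uniform and independent of $U_{(2)}$. Therefore
\[
e^{-2a}(1+a)=\Pr(\Gamma_1>a,\ \Gamma_2>2a)\le(1-t_0)(1-t_0^2).
\]
If this held for all $\varepsilon$, letting $\varepsilon\to0$ and dividing by $(1-t_0)^2$ would give $\tau(t_0)\le t_0$, which is false.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:overlap}]
(i) Let $\cK_0$ consist of the claims that contain a true null; we may assume it is nonempty. Apply Theorem~\ref{thm:main} to $f(p)=\min_{K\in\cK_0}\max_{\ell\in K}p_\ell$. Suppose that $w\ge P$ and $f(w^{\ell\to y})\le b<f(w)$. Then some $K\in\cK_0$ contains $\ell$ and satisfies
\begin{equation}\label{eq:live}
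y\le b<w_\ell,\qquad P_{\ell'}\le w_{\ell'}\le b\quad\text{for all }\ell'\in K\setminus\{\ell\}.
\end{equation}
So at most $N_{\cK}(b)$ cutoffs are positive, and each is at most $b$. Hence $\lambda_f(b,P)\le\tau(b)N_{\cK}(b)$. If a claim in $\cK_0$ is asserted at $b$, then $b<1$ and $D(b)\ge1$, so $\Gamma_1\le\tau(b)N_{\cK}(b)<\tau(\alpha)$. The event $\Gamma_1<\tau(\alpha)$ has probability $\alpha$.

(ii) Use the same $f$ with $\cK=\{\{i\}\times J:i\in[m],\ J\subseteq[n],\ |J|=u\}$ and $b=b_t$. By \eqref{eq:live}, a row with a positive cutoff has at least $u-1$ entries of $w$ at or below $b_t$, and these entries have cutoff $0$. Such a row is counted by $N(t)$ and has at most $k$ positive cutoffs. Hence $\lambda_f(b_t,P)\le k\tau(b_t)N(t)=\tau(t)N(t)$. If $\tilde S_i\le t$, $P_{ij}\le b_t$ and $H_{ij}$ is true, then $f(P)\le b_t$. The proof ends as in (i).
\end{proof}

\section{Proof of Theorem~\ref{thm:fdp}}

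\begin{proof}[Proof of Theorem~\ref{thm:fdp}(i)]
Use the coupling of Corollary~\ref{cor:pc} and work on the event that $\Gamma_j\ge x_j$ for all $j$. It suffices to show that $|\cR_s\cap\cH_0|\le v_s$ for all $s$, because $|\cR\cap\cH_0|\le|\cR_s\cap\cH_0|+|\cR\setminus\cR_s|$.

Suppose that $s$ is the first rank at which this fails. Both sides increase by $0$ or $1$ at each rank, so $v_s=v_{s-1}=j-1$ and $|\cR_s\cap\cH_0|=j$ for some $j\ge1$. Then the first case of \eqref{eq:recursion} applies, and $t=T_{(s)}<1$. Since $V(t)\ge j$, \eqref{eq:pc} gives
\[
x_j\le\Gamma_j\le\sum_{i\in\cH_0}\lambda_i(t)\le\sum_{i\notin\cR_s}\lambda_i(t)+j\,\eta(t)<x_j,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdp}(ii)]
Give every feature $u-1$ non-null $p$-values equal to $0$ and $k$ independent uniform null $p$-values. Then $\cH_0=[m]$, $N(t)=m$ for all $t$, and the $\tau(\tilde S_i)$ are independent standard exponentials. Suppose that $m\tau(\tilde S_{(s)})<x_s$ for some $s$, and take the first such $s$. By \eqref{eq:recsid}, $v_s=v_{s-1}=s-1$, so $\Vbar(\cR_s)<|\cR_s\cap\cH_0|$.

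As $(x_j)$ is not critical, there is a finite $s_0$ with $\Pr(\Gamma_s<x_s\text{ for some }s\le s_0)>\alpha$. The vector $(m\tau(\tilde S_{(s)}))_{s\le s_0}$ converges in law to $(\Gamma_s)_{s\le s_0}$, and the event in question is open. So the failure probability exceeds $\alpha$ for all large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdp}(iii)]
We have $\Vbar(\cR)=0$ if and only if $\cR\subseteq\cR_s$ for some $s$ with $v_s=0$. Moreover, $v_s=0$ if and only if \eqref{eq:recsid} holds with $j=1$ at all ranks up to $s$. That condition is \eqref{eq:seqsid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdp}(iv)]
Let $s^*=|\cR(t)|$ and $j=v_{s^*}$, so that $\Vbar(\cR(t))\le j$. If $j\ge1$, the recursion reached $j$ at some rank $s$ with $j\le s\le s^*$. Since $T_{(s)}\le t<1$,
\[
x_j\le\sum_{i\notin\cR_s}\lambda_i(T_{(s)})+j\,\eta(T_{(s)}).
\]
For $i\notin\cR(t)$, \eqref{eq:loo} and Lemma~\ref{lem:cutoff}(i) give $\lambda_i(T_{(s)})\le\lambda_i(t)$. The remaining terms add up to at most $(s^*-s+j)\eta(t)\le s^*\eta(t)$. Hence $x_j\le\Lambda(t)$.
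\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}(i)]
By Theorem~\ref{thm:fdp}(iv) and \eqref{eq:linear},
\[
\kappa\Vbar(\cR(t))\le(e^\kappa-1)\Lambda(t)+\log(1/\alpha).
\]
The features outside $\cH_0$ contribute at most $\eta(t)m_1$ to $\Lambda(t)$, and those in $\cH_0\cap\cR(t)$ contribute $\eta(t)V(t)$. It therefore suffices to show that
\begin{equation}\label{eq:mean}
\E\bigl[\lambda_i(t)\one\{T_i>t\}\bigr]\le\nu\Pr(T_i\le t).
\end{equation}

Fix $j$ and condition on the entries of $P_i$ other than $P_{ij}$. This fixes $c=c_j(t,P_i)$. If $c=0$, then $\tau(c)=0$. If $c=1$, the event $T_i>t$ is impossible. If $0<c<1$, then $T_i\le t$ is equivalent to $P_{ij}\le c$ by Lemma~\ref{lem:cutoff}(ii), and unbiasedness gives
\[
\tau(c)\Pr(P_{ij}>c)\le\tau(c)(1-c)\le c\le\Pr(P_{ij}\le c).
\]
Also, $c<1$ implies $f(P_i^{j\to1})>t$. With the convention $\infty\cdot0=0$, we obtain
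\[
\E\bigl[\tau(c_j(t,P_i))\one\{T_i>t\}\bigr]\le\Pr\bigl(f(P_i)\le t<f(P_i^{j\to1})\bigr).
\]
Summing over $j$ and using \eqref{eq:loo} and the definition of $\nu$ proves \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}(ii)]
Put $b=b_t$ and $X(p)=|\{j:p_j\le b\}|$. For $J\subseteq[n]$, define two feature types with independent entries. In both, the studies in $J$ are non-null with $p$-values uniform on $[0,b]$, and the others are null. The null $p$-values are uniform on $[0,1]$ in type $Q_J$ and uniform on $(b,1]$ in type $Q'_J$. Both types are valid, and $Q_J$ is unbiased.

Our mixture gives weight proportional to $1$ to $Q_\varnothing$, and weight proportional to $(u-1)b^u$ to each $Q_J$ with $|J|=u$. Its density is proportional to
\[
1+(u-1)\binom{X(p)}{u}.
\]
Let $Y$ be binomial with parameters $n$ and $b$, and let $W=|\{i:X(P_i)=u\}|$. By the law of large numbers, in probability,
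\begin{equation}\label{eq:lln}
\frac{W}{V(t)}\to\frac{u\Pr(Y=u)}{\Pr(Y\ge u)},\qquad
\frac{m_1}{V(t)}\to\frac{(u-1)\binom nu b^u}{\Pr(Y\ge u)}.
\end{equation}
As $t\to0$, these limits tend to $u$ and $u-1$ respectively.

The same density arises from a second mixture. Write
\[
1+(u-1)\binom{x}{u}=\binom{x}{u-1}+\psi(x).
\]
Then $\psi(x)=1$ for $x\le u-2$, and $\psi(u-1)=\psi(u)=0$. For $x\ge u+1$ we have $\psi(x)\ge0$, because $\binom xu\ge\frac2u\binom x{u-1}$ and $u\ge2$. The function $\binom{X(p)}{u-1}$ is the density of $b^{u-1}\sum_{|J|=u-1}Q_J$. The function $\psi(X(p))$ is the density of a nonnegative combination of the $Q'_J$ with $|J|\notin\{u-1,u\}$.

In the second mixture, a feature with $X(P_i)=u$ must be of type $Q_J$ with $|J|=u-1$. It therefore belongs to $\cR(t)\cap\cH_0$. Applying \eqref{eq:simul} conditionally on the types gives $\Pr(\Vbar(\cR(t))\ge W)\ge1-\alpha$. This event depends only on the $p$-values, so it has the same probability under the first mixture. The result follows from \eqref{eq:lln}.
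\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}

We use two elementary facts. First, $m_1/m^{1-\beta}\to1$ in probability. Second, for a signal, $-\log P_{ij}/\log m\to r$ in probability, since $-\log\Phi(-z)\sim z^2/2$ as $z\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(i)]
It suffices to find thresholds $t=t_m<1$ such that a signal lies in $\cR(t)$ with probability tending to one, $\E V(t)=o(m^{1-\beta})$ and $\eta(t)\to0$. Indeed, we then have $|\cR(t)|\ge\{1-o_P(1)\}m^{1-\beta}$. Theorem~\ref{thm:oracle}(i), applied given the labels, also yields $\E\Vbar(\cR(t))=o(m^{1-\beta})$. Hence $\Pr(\cE_m)\to1$.

For $\fFis$, choose $r'\in(\beta/n,r)$ and $t=(m^{-r'}/d)^k$. With probability tending to one, all $p$-values of a signal are at most $m^{-r'}$, and then $T_i\le t$. Also $\eta(t)=n\tau(d)\to0$. If $T_i\le t$, the product of the $k$ largest entries of $P_i$ is at most $t$, so the product of all $n$ entries is at most $t^{n/k}$. Choose $a\in(0,1)$ with $anr'>\beta$. For a feature without signal, Markov's inequality gives
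\[
\Pr(T_i\le t)\le t^{an/k}\,\E\prod_{j\in[n]}P_{ij}^{-a}
=\frac{(m^{-r'}\log m)^{an}}{(1-a)^n}=o(m^{-\beta}).
\]

For $\fSid$, choose $r'\in(\beta/u,r)$ and $t$ with $b_t=m^{-r'}$. Signals again lie in $\cR(t)$ with probability tending to one, and $\eta(t)=k\tau(b_t)\to0$. Finally, $\E V(t)\le m\binom nu b_t^u=o(m^{1-\beta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(ii)]
Let $\hat\cR$ be the first set, in a fixed enumeration, that witnesses $\cE_m$ and has size at most $2m^{1-\beta}/(1-\gamma)$. Put $\hat\cR=\varnothing$ if there is none. Suppose that $\cE_m$ occurs, that the event in \eqref{eq:simul} occurs, and that $m_1\le2m^{1-\beta}$. Every witness $\cR$ then contains at least $(1-\gamma)|\cR|$ signals, so it meets the size restriction. Thus $\hat\cR$ contains at least $(1-\gamma)\rho m^{1-\beta}$ signals. By Lemma~\ref{lem:locate} with $q=n$, this has probability $o(1)$. Hence $\Pr(\cE_m)\le\alpha+o(1)$.
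\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(iii)]
For every feature without signal, add $\mu$ to $Z_{i1},\dots,Z_{i,u-1}$. These features remain PC nulls, and \eqref{eq:simul} holds in the modified model. No $p$-value increases, so by monotonicity $\Pr(\cE_m)$ does not decrease. In the modified model, only the last $k$ studies distinguish the signals. The proof of (ii) therefore applies with $q=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(iv)]
Choose $r'\in(r,\beta/u)$ and put $b^*=m^{-r'}$. The number of features that have no signal and satisfy $P_{i(u)}\le b^*$ is binomial, with mean at least $(1-m^{-\beta})m^{1-ur'}$. This is of larger order than $m^{1-\beta}$, so the FDP tends to one in probability, uniformly over $b\ge b^*$. Only $o_P(m^{1-\beta})$ signals satisfy $P_{i(u)}\le b^*$. Hence the FDP also tends to one uniformly over the lists with $b<b^*$ and size at least $\rho m^{1-\beta}$.
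\end{proof}

\end{document}
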